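# Binary Projections of Optimal Dimension with Prescribed Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

A 0–1 matrix with $c=pd$ ones in each row can, after a rank-one shift, preserve the squared distances among $n$ points of $\mathbb R^d$ within $1\pm\epsilon$. Li and Zhang proved this for $O(\epsilon^{-2}p^{-1}\log n)$ rows and $\epsilon\le 20/c$. We show that for every density $\epsilon\le p\le 1/2$,
$$O\Big(\epsilon^{-2}\log\frac{2+\epsilon^2n}{p}\Big)$$
rows suffice. For $\epsilon$ below an absolute constant, this is optimal whenever it is less than both $d$ and $n$. In particular, $\pm1$ matrices attain the sharp Johnson–Lindenstrauss dimension $O(\epsilon^{-2}\log(2+\epsilon^2n))$, which Jain recently established for real matrices. Lowering the density to $p$ costs an additive term of order $\epsilon^{-2}\log(1/p)$.

## 1 Introduction

A linear map can greatly reduce the dimension of a finite Euclidean point set while changing its distances very little [1]. Sparse binary matrices are attractive for this purpose. They are cheap to store and apply, and they model the wiring of certain neural circuits [2]. Li and Zhang [3] showed how to remove the bias of such matrices, and proved that every point set has a distance-preserving binary projection with a prescribed number of ones per row.

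This paper determines how many rows such a projection needs. To our knowledge, no earlier bound for binary or sign matrices improves in order on the $\epsilon^{-2}\log n$ given by a union bound over pairs of points. For real matrices, that order is now known to be improvable [4]. We improve it within the model of [3], with the same shift, the same scaling and exact row sums, and we prove a matching lower bound.

The matrix is built in batches of rows of rapidly decreasing size. Up to an acceptable remainder, the error made by a batch can be cancelled by positive semidefinite matrices with very small diagonals. Later batches supply these matrices through weak correlations between their entries.

Section 2 reviews earlier work. Section 3 constructs the projections and ends with the main results, Theorems 8 and 9. Section 4 proves the lower bound, Theorem 10, and Section 5 concludes. Three technical proofs are placed in the appendix.

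## 2 Related Work

### 2.1 Random projection

We say that $\Phi$ has *distortion at most $\epsilon$* on $v_1,\dots,v_n$ if
$$\big|\|\Phi(v_i-v_j)\|^2-\|v_i-v_j\|^2\big|\le\epsilon\|v_i-v_j\|^2\quad\text{for all }i,j.$$
Gaussian matrices and random sign matrices [5] achieve this with $m=O(\epsilon^{-2}\log n)$ rows. Kane and Nelson [6] obtained the same $m$ with entries in $\{0,\pm1\}$ and density $O(\epsilon)$, which is nearly the lowest possible density [7].

Larsen and Nelson [8] and Alon and Klartag [9] established the lower bound $\Omega(\min\{d,n,\epsilon^{-2}\log(2+\epsilon^2n)\})$ for arbitrary maps. Jain [4] matched it with a linear map that depends on the points. He repeatedly halves the rank of a positive semidefinite matrix, using a version of the Lovett–Meka walk [10]. The map is obtained by factoring real matrices, so its entries are not controlled.

### 2.2 Sparse binary projection

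Let $W\in\{0,1\}^{m\times d}$, and let $E$ and $\mathbf 1$ denote all-ones matrices and vectors. The *Bernoulli model* of [3] has a parameter $0<p\le1/2$ and uses the map $\Xi/\sqrt m$, where
$$\Xi=\frac{W-pE}{\sqrt{p(1-p)}}.$$
We call $\Xi$ the *standardization* of $W$. In the *fixed-sparsity model*, each row of $W$ has exactly $c$ ones, $p=c/d\le1/2$, and the map is
$$\Phi_W=\frac{W-cqE}{\sqrt{m\kappa}},\qquad q=\frac1d\Big(1+\sqrt{\tfrac{d-c}{c(d-1)}}\Big),\qquad \kappa=\frac{c(d-c)}{d(d-1)}\in[p/2,\,p].$$
If $u=\mathbf 1/\sqrt d$ and $v=x+au$ with $x\perp u$, then direct substitution gives
$$(W-cqE)v=Wx-a\sqrt\kappa\,\mathbf 1. \tag{1}$$

Theorems 4 and 6 of [3] give distortion $\epsilon$ in these models with $O(\epsilon^{-2}p^{-2}\log n)$ and $O(\epsilon^{-2}p^{-1}\log n)$ rows, respectively. Both require $\epsilon=O(1/(pd))$. For independent Bernoulli entries, the results of Jeong, Li, Plan and Yılmaz [11] give $O(\epsilon^{-2}p^{-1}\log n)$ rows without this restriction.

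Several of our tools come from earlier work. Lemma 1 uses an unsigned, balanced form of the block construction in [6]. The freezing of constraints in Lemma 3 comes from [10] and was applied to quadratic forms in [4]. Treating a few directions of large variance separately is familiar from matrix discrepancy [12]. Lemma 5 inverts a correlation function entrywise, as in Krivine's rounding [13]. The lower bound follows the plan of Larsen and Nelson [14], who combine basis vectors, random vectors and a union bound over matrices.

## 3 Distance-Preserving Binary Projections with Few Rows

Throughout, $C$ denotes an absolute constant whose value may change. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|X\|_{L^\ell}=(\mathsf E|X|^\ell)^{1/\ell}$. Spaces of matrices carry the Frobenius inner product. The matrix $\operatorname{off}(M)$ is $M$ with its diagonal set to zero.

### 3.1 Concentration bounds

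We first remove the factor $1/p$ from the leading term. Divide the rows into independent blocks of $\lfloor d/c\rfloor$ rows, with at most one shorter block. Within a block, choose the supports of the rows as uniformly random disjoint sets of size $c$.

**Lemma 1.** *Let $1\le c\le d/2$. For every unit vector $v$ and every $t\ge1$,*
$$\operatorname{Prob}\Big\{\big|\|\Phi_Wv\|^2-1\big|>C\Big(\sqrt{\frac tm}+\frac t{mp}\Big)\Big\}\le2e^{-t}.$$

The proof is in Appendix A. This lemma will suffice unless $n/(mp)$ is below a small power of $n$. In Lemmas 2–7 we therefore assume
$$m\le n,\qquad \Lambda_0:=\Big(\frac{C_0n}{mp}\Big)^3<n^{1/112}, \tag{2}$$
where $C_0$ is a sufficiently large absolute constant. Then $n$ is as large as we need, $m\ge n^{0.997}$ and $p\ge n^{-0.003}$.

### 3.2 Correctable errors

Put
$$\lambda=\sqrt{\log\Lambda_0},\qquad \Lambda_k=\Lambda_0^{100^k},\qquad \sigma_k=\frac{C_1}{100^{k}\sqrt m}.$$
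The absolute constant $C_1\ge1$ is fixed in Appendix B, independently of $C_0$. Let $K\ge1$ be the least index with $\Lambda_K\ge n^{1/112}$. Then $100^K\le\log n$, and
$$\sigma_k\sqrt{\log\Lambda_k}=C_110^{-k}\lambda/\sqrt m. \tag{3}$$

In this subsection and the next we assume $d\le n^{50}$. Fix a set $\mathcal X$ of at most $n^2$ vectors in the unit ball of $\mathbb R^d$, spanning at most $n$ dimensions. Define
$$\mathcal V=\mathcal X\cup\{e_1,\dots,e_d\},\qquad T_x=\operatorname{off}(xx^\top),\qquad |M|_{\mathcal X}=\max_{x\in\mathcal X}|\langle M,T_x\rangle|.$$
This seminorm ignores the diagonal of $M$. The next lemma lets us work in $O(n)$ dimensions.

**Lemma 2.** *There are an orthogonal projector $\Pi$ of rank at most $3n$ and a linear map $\mathcal R$ from symmetric zero-diagonal matrices to $\mathcal S=\{M=M^\top: M=\Pi M\Pi\}$ such that*
$$\langle\mathcal RZ,T_x\rangle=\langle Z,T_x\rangle\quad(x\in\mathcal X),\qquad \|\mathcal RZ\|_F\le2\|\Pi Z\Pi\|_F.$$

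**Proof.** Let $\Pi_0$ project onto the span of $\mathcal X$, and let $J=\{j:\|\Pi_0e_j\|^2>1/2\}$. Then $|J|\le2n$. Let $\Pi$ project onto the span of $\mathcal X\cup\{e_j:j\in J\}$.

Let $\mathcal M\subset\mathcal S$ be the space obtained from the symmetric matrices $M_0=\Pi_0M_0\Pi_0$ by zeroing the diagonal entries indexed by $J$. For $M\in\mathcal M$ and $j\notin J$,
$$M_{jj}^2=\langle\Pi_0e_j,Me_j\rangle^2\le\|Me_j\|^2/2.$$
Hence $\langle M,\operatorname{off}M\rangle\ge\|M\|_F^2/2$ on $\mathcal M$. There is therefore a unique $\mathcal RZ\in\mathcal M$ with $\langle\mathcal RZ,\operatorname{off}M\rangle=\langle Z,M\rangle$ for all $M\in\mathcal M$. Taking $M_0=xx^\top$ gives the identity, and taking $M=\mathcal RZ$ gives the inequality. $\square$

The corrections that later rows will supply belong to the compact convex sets
$$\mathcal P_k=\{P\succeq0:\ \|P\|\le\Lambda_k^{28},\ \ v^\top Pv\le\Lambda_k^{-24}\text{ for all }v\in\mathcal V\}.$$
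The error that remains after correction is the convex function
$$D_k(M)=\min\big\{|M+P_k+\dots+P_{K-1}|_{\mathcal X}:P_i\in\mathcal P_i\big\},\qquad D_K(M)=|M|_{\mathcal X}.$$

A *martingale of level $k$* is a process $Z_t=\int_0^tH_s\,dB_s$, $0\le t\le1$. Here $B$ is a finite-dimensional standard Brownian motion, and the $H_s$ are predictable linear maps into $\mathcal S$ with
$$\|H_s\|\le\Lambda_k/\sqrt n,\qquad \|H_s^*T_x\|\le\sigma_k\quad(x\in\mathcal X).$$
We will use the standard fact that a continuous real martingale starting at $0$, with quadratic variation at most $w$, reaches $b>0$ with probability at most $e^{-b^2/(2w)}$.

**Lemma 3.** *Every martingale of level $k\le K$ satisfies $\mathsf ED_k(Z_1)\le C10^{-k}\lambda/\sqrt m$.*

**Proof.** For $k=K$, a union bound gives $\mathsf E|Z_1|_{\mathcal X}\le C\sigma_K\sqrt{\log n}\le C\sigma_K\sqrt{\log\Lambda_K}$. For $k<K$ we construct a martingale $Z'$ of level $k+1$ such that
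$$\mathsf ED_k(Z_1)\le C\sigma_k\sqrt{\log\Lambda_k}+\mathsf ED_{k+1}(Z_1'). \tag{4}$$
The lemma then follows from (3) by summing a geometric series. Write
$$A=\Lambda_k,\quad L=A/\sqrt n,\quad r=n^2A^{-112}\ge n,\quad h=L^2\sqrt r=A^{-54},\quad\eta=A^{-25}.$$

*Step 1: freezing.* Let $b=\sigma_k\sqrt{2\log(4A^{112})}$. Define $\Delta_t=\int_0^tH_sN_s\,dB_s$, where $N_s$ projects onto the span of the vectors $H_s^*T_x$ for which $x$ is currently frozen.

Freezing proceeds in epochs, each of which starts with nothing frozen. A vector $x$ freezes once $\langle Z_t-\Delta_t,T_x\rangle$ has moved by $b$ in absolute value since the epoch began. The epoch ends when more than $r$ vectors are frozen.

The process $\langle Z_t-\Delta_t,T_x\rangle$ has integrand $(I-N_s)H_s^*T_x$. This has norm at most $\sigma_k$ and vanishes while $x$ is frozen. Given the past, each $x$ therefore freezes during an epoch with probability at most $A^{-112}/2$. By Markov's inequality, the epoch ends before time $1$ with probability at most $1/2$. So the expected number of epochs is at most $2$, and
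$$\mathsf E\sup_t|Z_t-\Delta_t|_{\mathcal X}\le2b,\qquad\operatorname{rank}N_s\le r. \tag{5}$$

*Step 2: an asymmetric splitting.* Fix $s$, and let $M_a$ be the images of the standard basis vectors under $H_sN_s$. Then $\sum_a\|M_a\|_F^2\le L^2r$. Let $F$ be the spectral projector of $\sum_aM_a^2$ for eigenvalues above $h$. Its rank is at most $\sqrt r$. With $F^\perp=I-F$, put
$$\Psi_s(M)=\tfrac12FMF+(F+\tfrac12F^\perp)MF^\perp.$$
For symmetric $M$ we have $\Psi_s(M)+\Psi_s(M)^\top=M$ and $\|\Psi_s(M)\|_F\le\|M\|_F$.

Let $f$ run over an orthonormal basis of the range of $F$. For every $v$,
$$\sum_a\|FM_aFv\|^2=\sum_f\sum_a\langle M_a,f(Fv)^\top\rangle^2\le\sqrt r\,L^2\|Fv\|^2=h\|Fv\|^2.$$
Also $\sum_a\|M_aF^\perp v\|^2\le h\|F^\perp v\|^2$ by the choice of $F$. Together these give $\sum_a\Psi_s(M_a)^\top\Psi_s(M_a)\preceq2hI$. Define
$$\Gamma_t=\int_0^t\Psi_s(H_sN_s\,dB_s),\qquad V_t=\int_0^t\sum_a\Psi_s(M_a)^\top\Psi_s(M_a)\,ds.$$
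Then $\Gamma_t+\Gamma_t^\top=\Delta_t$, $\Gamma_t=\Pi\Gamma_t\Pi$ and $0\preceq V_t\preceq2hI$. By Itô's formula,
$$d(\Gamma^\top\Gamma-V)=\Gamma^\top d\Gamma+d\Gamma^\top\Gamma. \tag{6}$$

*Step 3: stopping.* Let $\tau$ be the first time at which $\|\Gamma_t\|\ge20A$, or $\|\Gamma_tv\|^2\ge4h$ for some $v\in\mathcal V$. Put $\tau=1$ if there is no such time.

For unit vectors $y,z$, the martingale $y^\top\Gamma_tz$ has quadratic variation at most $L^2$. Using $1/4$-nets in the range of $\Pi$, the first condition occurs with probability at most $2\cdot9^{6n}e^{-50n}$.

If the second condition occurs at $v$, then $\|\Gamma_tv\|^2-v^\top V_tv$ has reached $2h$ with quadratic variation at most $16hL^2$. This has probability at most $e^{-\sqrt r/8}$. Since $|\mathcal V|\le2n^{50}$ and $r\ge n$, we get $\operatorname{Prob}\{\tau<1\}\le n^{-2}$. By Cauchy–Schwarz,
$$\mathsf E|Z_1-Z_\tau|_{\mathcal X}\le(n^2\sigma_k^2)^{1/2}\,n^{-1}=\sigma_k. \tag{7}$$

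*Step 4: completing the square.* Set
$$P=\frac{(\eta I-\Gamma_\tau)^\top(\eta I-\Gamma_\tau)+2hI-V_\tau}{\eta},\qquad Z'_t=\frac{(\Gamma^\top\Gamma-V)_{t\wedge\tau}}{\eta}.$$
Then $P\succeq0$ and $\|P\|\le((\eta+20A)^2+2h)/\eta\le A^{28}$. For $v\in\mathcal V$ we have $v^\top Pv\le((\eta+2\sqrt h)^2+2h)/\eta\le A^{-24}$. Thus $P\in\mathcal P_k$.

By (6), the integrand $H'_s$ of $Z'$ has norm at most $40AL/\eta\le\Lambda_{k+1}/\sqrt n$. Before time $\tau$,
$$\|\Gamma_sT_x\|_F\le\|\Gamma_sx\|+\sum_jx_j^2\|\Gamma_se_j\|\le4\sqrt h.$$
Hence $\|H_s'^*T_x\|\le8L\sqrt h/\eta=8/(A\sqrt n)\le\sigma_{k+1}$, and $Z'$ has level $k+1$. Finally,
$$Z_1+P=(Z_1-\Delta_\tau)+Z'_1+(\eta+2h/\eta)I.$$
Since $|I|_{\mathcal X}=0$, (5) and (7) give (4). $\square$

### 3.3 Correlated Bernoulli matrices

The rows are divided into batches of sizes $m_k=\lfloor100^{-2k}m\rfloor$ for $1\le k\le K$, and $m_0=m-\sum_{k\ge1}m_k$. Each size is at least $\sqrt n$.

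Call a $d\times d$ matrix $Q\succeq0$ *admissible at level $k$* if it has constant diagonal $s\le1$ and
$$\|Q\|\le\Lambda_k^{1/3},\qquad s^2\|Q\|\le1,\qquad x^\top Qx\le1\quad(x\in\mathcal X).$$
Given $Q$, generate $m_k$ independent rows as follows. For row $i$, draw $g_i\sim N(0,Q)$. Then set entry $(i,j)$ to one with probability $p(1+\sin g_{ij})$, independently over $j$. Denote the standardization of this batch by $\Xi_k$, and its fluctuation by
$$Z^{(k)}=\frac1m\operatorname{off}\big(\Xi_k^\top\Xi_k-\mathsf E\,\Xi_k^\top\Xi_k\big).$$

**Lemma 4.** *If $Q$ is admissible at level $k$, then with positive probability*
$$D_k(Z^{(k)}/2)\le\frac{C10^{-k}\lambda}{\sqrt m},\qquad\|\Xi_kv\|_\infty\le n^{0.01},\qquad|\mathbf 1\cdot\Xi_kv|\le n^{0.505}\quad(v\in\mathcal V).$$

Appendix B derives this from Lemma 3. The mean of a batch can be prescribed exactly.

**Lemma 5.** *Let $k<K$ and $P\in2(k+1)\mathcal P_k$. Some $Q$ admissible at level $k+1$ gives $\frac1m\operatorname{off}(\mathsf E\,\Xi_{k+1}^\top\Xi_{k+1})=\operatorname{off}(P)$.*

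**Proof.** Let $\alpha=\sqrt{p/(1-p)}$. For a standardized row $\xi$ and $j\ne l$,
$$\mathsf E\,\xi_j\xi_l=\alpha^2\,\mathsf E\sin g_{1j}\sin g_{1l}=\alpha^2e^{-s}\sinh Q_{jl}.$$
Put $A=\Lambda_k$, $s=A^{-16}$ and $R=e^smP/(\alpha^2m_{k+1})$. Define $Q_{jj}=s$ and $Q_{jl}=\operatorname{arsinh}R_{jl}$. It remains to check admissibility.

Since $12(k+1)100^{2k+2}/p\le A$, we have $R\in A\mathcal P_k$. Thus $\|R\|\le A^{29}$, $v^\top Rv\le A^{-23}$ on $\mathcal V$, and all $|R_{jl}|\le A^{-23}$. Consequently
$$\sum_{l\ne j}|Q_{jl}-R_{jl}|\le\sum_l|R_{jl}|^3\le A^{-23}(R^2)_{jj}\le A^{-23}\|R\|R_{jj}\le A^{-17}.$$
Diagonal dominance gives $0\preceq Q-R\preceq2sI$. Hence $Q\succeq0$, $\|Q\|\le A^{30}\le\Lambda_{k+1}^{1/3}$, $s^2\|Q\|\le1$, and $x^\top Qx\le1$ on $\mathcal X$. $\square$

**Lemma 6.** *There is a binary $m\times d$ matrix whose standardization satisfies*
$$|\Xi^\top\Xi|_{\mathcal X}\le C\lambda\sqrt m,\qquad\|\Xi v\|_\infty\le n^{0.01},\qquad|\mathbf 1\cdot\Xi v|\le n^{0.51}\quad(v\in\mathcal V).$$

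**Proof.** Choose the batches in order, starting with $Q=0$. For batch $k$, fix an outcome as in Lemma 4. It comes with matrices $P_{k,i}\in2\mathcal P_i$, $k\le i<K$, such that
$$\Big|Z^{(k)}+\sum_{i=k}^{K-1}P_{k,i}\Big|_{\mathcal X}\le C10^{-k}\lambda/\sqrt m.$$
If $k<K$, obtain the next $Q$ from Lemma 5 with $P=\sum_{a\le k}P_{a,k}$. Each $P_{a,i}$ enters the mean of exactly one batch. The stacked matrix therefore satisfies
$$\frac1m\operatorname{off}(\Xi^\top\Xi)=\sum_{k=0}^K\operatorname{off}\Big(Z^{(k)}+\sum_{i=k}^{K-1}P_{k,i}\Big).$$
This gives the first bound. The other two follow from Lemma 4 and $K+1\le\log n$. $\square$

### 3.4 Fixed-sparsity projection matrices

Lemma 6 controls neither the diagonal of $\Xi^\top\Xi$ nor the row sums to the required precision. Appendix C repairs both by changing a small fraction of the entries. It also removes the upper bound on $d$.

**Lemma 7.** *Assume (2), with $p=c/d\le1/2$ and any $d\ge m$. Let $\mathcal X\subset\mathbf 1^\perp$ consist of fewer than $n^2$ vectors of norm at most $1$, spanning fewer than $n$ dimensions. There is a binary $m\times d$ matrix with exactly $c$ ones per row whose standardization satisfies*
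$$\big|\|\Xi x\|^2-m\|x\|^2\big|\le C\lambda\sqrt m,\qquad|\mathbf 1\cdot\Xi x|\le\sqrt m\quad(x\in\mathcal X).$$

We now drop assumption (2) and state the main result.

**Theorem 8.** *Let $v_1,\dots,v_n\in\mathbb R^d$ be distinct, $n\ge2$. Let $1\le c\le d/2$, $p=c/d$ and $1\le m\le d$. There is $W\in\{0,1\}^{m\times d}$ with exactly $c$ ones in each row such that $\Phi_W$ has distortion at most*
$$C\left(\sqrt{\frac1m\log\frac{2+n/m}{p}}+\frac{\log n}{mp}\right). \tag{8}$$
*In particular, for $0<\epsilon<1$ the distortion is at most $\epsilon$ whenever*
$$m\ge C\left(\frac1{\epsilon^2}\log\frac{2+\epsilon^2n}{p}+\frac{\log n}{\epsilon p}\right). \tag{9}$$
*If $p\ge\epsilon$, the second term of (9) can be omitted.*

**Proof.** Let $\bar n=\max\{n,m\}$ and $\Lambda_0=(C_0\bar n/(mp))^3$. Then $\log\Lambda_0\le C\log((2+n/m)/p)$.

If $\Lambda_0\ge\bar n^{1/112}$, then $\log n\le112\log\Lambda_0$. Lemma 1 with $t=3\log n$ and a union bound give (8).

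Otherwise (2) holds with $\bar n$ in place of $n$. Write each normalized difference as $v=x+au$ with $x\perp u$, and apply Lemma 7 to these vectors $x$. By (1),
$$\|\Phi_Wv\|^2=\frac{d-1}{d}\,\frac{\|\Xi x\|^2}{m}-2a\sqrt{\frac{d-1}d}\,\frac{\mathbf 1\cdot\Xi x}{m}+a^2=1+O(\lambda/\sqrt m).$$
This proves (8).

Condition (9) implies $n/m\le\epsilon^2n$, so it makes (8) at most $\epsilon$. For the last claim, write $\log n=\log(\epsilon^2n)+2\log(1/p)+2\log(p/\epsilon)$. When $p\ge\epsilon$, this gives $(\epsilon/p)\log n\le C\log((2+\epsilon^2n)/p)$. $\square$

The result for the Bernoulli model follows by a limit.

**Theorem 9.** *For any $n\ge2$ points of $\mathbb R^d$, any $m\ge1$ and any $0<p\le1/2$, there is a binary $W$ such that $(W-pE)/\sqrt{mp(1-p)}$ has distortion at most (8). In particular, for $0<\epsilon\le1/2$ and every $m\ge C\epsilon^{-2}\log(2+\epsilon^2n)$, some $m\times d$ matrix with entries $\pm1/\sqrt m$ has distortion at most $\epsilon$.*

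**Proof.** Pad the points with zeros to dimension $d'$, and apply Theorem 8 with $c=\lfloor pd'\rfloor$. As $d'\to\infty$, we have $cq\to p$ and $\kappa\to p(1-p)$. Along a subsequence the first $d$ columns of $W$ are constant, and we pass to the limit. The second statement is the case $p=1/2$. $\square$

## 4 Optimality

### 4.1 A matching lower bound

The known lower bounds [8, 9] do not involve $p$. The term $\log(1/p)$ arises because there are few sparse binary matrices.

**Theorem 10.** *There is an absolute constant $c_0>0$ with the following property. For $n\ge2$, $1\le c\le d/2$, $p=c/d$ and $0<\epsilon\le c_0$, there are $n$ points of $\mathbb R^d$ on which $\Phi_W$ can have distortion at most $\epsilon$ only if*
$$m\ge c_0\min\Big\{d,\ n,\ \frac1{\epsilon^2}\log\frac{2+\epsilon^2n}p\Big\}.$$

**Proof.** Let $m_*$ be the integer part of the right side. We may assume $m_*\ge1$. Put $D=4m_*$ and $w=\epsilon^2m_*$. Take the points $0,e_1,\dots,e_D$, together with $n-D-1\ge n/2$ independent uniform unit vectors of $\mathbb R^D\subset\mathbb R^d$.

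Call the first $D$ columns $A$ of $\Phi_W$ a *candidate* if $m\le m_*$ and $A$ has distortion at most $\epsilon$ on $0,e_1,\dots,e_D$. If there are no candidates, we are done.

Let $M=A^\top A-I$. By polarization, distortion $\epsilon$ forces $|y^\top Mz|\le3\epsilon$ for any two of our unit vectors $y,z$. The kernel of $A$ has dimension at least $3m_*$, and $M=-I$ on it. Hence $3m_*\le\|M\|_F^2\le9\epsilon^2D^2$. This gives $w\ge1/48$, and so $\epsilon^2n\ge w/c_0\ge2$.

*Counting candidates.* Since $d\ge1/c_0$ is large, $cq\le3/4$. The bound $\|Ae_j\|^2\le2$ then allows at most $32m_*p$ ones in each of the first $D$ columns of $W$. Since $Ae_1\ne Ae_2$, we also have $32m_*p\ge1$. The usual bound on sums of binomial coefficients shows that the number of candidates is at most
$$m_*\exp\big(CDm_*p\log(e/p)\big)\le\exp(Cm_*^2\sqrt p).$$

*Testing one candidate.* Let $N$ project onto $\ker A$. Greedily choose $m_*$ indices $j$ so that each $Ne_j$ has squared distance at least $1/2$ from the span of the earlier ones. This is possible because, at each step, the projector onto the remaining part of $\ker A$ has trace at least $D/2$. Since $NM=-N$, the vectors $Me_j$ have the same property.

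For $g\sim N(0,I_D)$, the chosen coordinates of $Mg$ therefore have successive conditional variances at least $1/2$. It follows that
$$\operatorname{Prob}\{\|Mg\|_\infty\le12\sqrt w\}\le(1-\beta)^{m_*},\qquad\beta:=\operatorname{Prob}\{|N(0,1)|>12\sqrt{2w}\}\ge e^{-Cw}.$$
For small $c_0$ we have $\beta\ge e^{-m_*}$, so $\operatorname{Prob}\{\|g\|\le2\sqrt D\}\ge1-e^{-2m_*}\ge\sqrt{1-\beta}$. The direction $z=g/\|g\|$ is independent of $\|g\|$. Hence
$$\operatorname{Prob}\{\|Mz\|_\infty\le3\epsilon\}\le(1-\beta)^{m_*-1/2}\le e^{-\beta m_*/2}.$$

*Union bound.* Some candidate succeeds on all the points with probability at most
$$\exp\big(Cm_*^2\sqrt p-\tfrac14nm_*e^{-Cw}\big).$$
This is less than $1$ if $\epsilon^2n/\sqrt p>4Cwe^{Cw}$. That inequality holds for small $c_0$, because
$$4Cwe^{Cw}<e^{5Cw}\le\Big(\frac{2+\epsilon^2n}p\Big)^{1/2}\le\frac{\epsilon^2n}{\sqrt p}.\qquad\square$$

The same proof applies to the Bernoulli model, with $p$ in place of $cq$ and $p(1-p)$ in place of $\kappa$.

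### 4.2 Comparison of dimensions

| Result | Matrix before shift and scaling | Order of $m$ |
|---|---|---|
| Li and Zhang [3] | 0–1, $pd$ ones per row, $\epsilon\le20/(pd)$ | $\epsilon^{-2}p^{-1}\log n$ |
| Jeong et al. [11] | 0–1, independent entries | $\epsilon^{-2}p^{-1}\log n$ |
| Achlioptas [5] | $\pm1$ | $\epsilon^{-2}\log n$ |
| Kane and Nelson [6] | $0,\pm1$, density $O(\epsilon)$ | $\epsilon^{-2}\log n$ |
| Jain [4] | real | $\epsilon^{-2}\log(2+\epsilon^2n)$ |
| Theorem 9 | $\pm1$ | $\epsilon^{-2}\log(2+\epsilon^2n)$ |
| Theorem 8 | 0–1, $pd$ ones per row, $p\ge\epsilon$ | $\epsilon^{-2}\log((2+\epsilon^2n)/p)$ |

The gain over $\epsilon^{-2}\log n$ is unbounded when $(2+\epsilon^2n)/p=n^{o(1)}$. Consider the example $d=n$, $\epsilon^2n=\log n$ from [4]. The first four rows of the table give nothing better than $O(n)$. Theorem 8 gives $O(n\log\log n/\log n)$, even at density $1/\log^{100}n$.

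In the other direction, suppose $\epsilon\le c_0$ and $\epsilon^{-2}\log n\le\min\{d,n\}$. At density $p$ of order $\epsilon$, Theorem 10 requires $\Omega(\epsilon^{-2}\log n)$ rows. So in this model the density of [6] and the dimension of [4] cannot in general be attained together.

## 5 Conclusion

For densities $\epsilon\le p\le1/2$ and $\epsilon\le c_0$, fixed-sparsity binary projections need $\Theta(\epsilon^{-2}\log((2+\epsilon^2n)/p))$ rows in the worst case, as long as this is a small enough fraction of $\min\{d,n\}$. For $p\ll\epsilon$ the upper bound (9) still holds, but we do not claim that it is optimal. As in [4], the matrices that beat the union bound depend on the point set. The constants are very large, so the result concerns the order of the dimension and is not a practical method.

## Appendix A. Proof of Lemma 1

We use a moment inequality of Adamczak, Polaczyk and Strzelecki [15, Proposition 4.8 of the arXiv version]. Let $\pi$ be a uniform permutation of $D$ items, and let $\tau_{jl}$ be the transposition of $j$ and $l$. For every real function $f$ and every $\ell\ge2$,
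$$\|f-\mathsf Ef\|_{L^\ell}\le C\sqrt\ell\,\big\|\sqrt{V_f}\big\|_{L^\ell},\qquad V_f=\frac1D\sum_{j,l}\big(f(\pi)-f(\pi\circ\tau_{jl})\big)^2. \tag{10}$$

### A.1 Linear statistics

Let $y\in\mathbb R^D$ with $\|y\|\le1$. Let $B$ be a uniform subset of size $\phi D$, and let $f=\sum_{j\in B}y_j$. Then $V_f\le4\sum_{j\in B}y_j^2+4\phi$. Thus $V_f\le8$ and $\mathsf EV_f\le8\phi$, and (10) gives
$$\mathsf E|f-\mathsf Ef|^{2k}\le\phi\,(Ck)^k\qquad(k=1,2,\dots). \tag{11}$$

### A.2 Blocks of rows

Write $v=x+au$ as in (1), and put $y=v-q(\mathbf 1\cdot v)\mathbf 1=x+a(1-qd)u$. Since $|1-qd|\le c^{-1/2}$, we have $\|y\|\le1$ and $|\mathbf 1\cdot y|\le p^{-1/2}$.

A row with support $B$ contributes the coordinate $\sum_{j\in B}y_j$ to $(W-cqE)v$. The sum $\sum_{j\in B}x_j$ has mean $0$ and variance $\kappa\|x\|^2$. By (1), the coordinate has second moment $\kappa$.

Generate the supports $B_i$ of one block from a uniform permutation, and let $f=\sum_i(\sum_{j\in B_i}y_j)^2$. Let $\omega$ be the fraction of uncovered indices, and let $o_j$ indicate that $j$ is uncovered. For covered $j$, let $R_j$ be the sum of $y_l$ over the other members of its support. Otherwise put $R_j=0$.

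Given the position of a covered $j$, the variable $R_j$ is a linear statistic with $\phi\le p$. Its mean is at most $p(p^{-1/2}+1)\le2\sqrt p$ in absolute value. By (11), $U_j=R_j^2+o_j$ satisfies $\mathsf EU_j^k\le(p+\omega)(Ck)^k$.

Swapping $j$ and $l$ from different supports changes $f$ by $2(y_l-y_j)(R_j-R_l)$. Swapping a covered $j$ with an uncovered $l$ changes it by $2R_j(y_l-y_j)+y_l^2-y_j^2$. Other swaps have no effect. Hence
$$V_f\le\frac Cd\sum_{j,l}(y_j^2+y_l^2)(U_j+U_l)\le C\sum_j\Big(y_j^2+\frac1d\Big)U_j.$$
Minkowski's inequality and (10) give $\mathsf E|f-\mathsf Ef|^{2k}\le(p+\omega)(Ck)^{2k}$. Odd moments follow by Cauchy–Schwarz. So $f-\mathsf Ef$ satisfies Bernstein's moment condition with variance parameter $C(p+\omega)$ and scale $C$.

There are at most $2mp$ full blocks, each with $\omega<p$, and at most one other block. By Bernstein's inequality, with probability at least $1-2e^{-t}$ the total deviation is at most $C(\sqrt{(mp^2+1)t}+t)$. Dividing by $m\kappa\ge mp/2$ proves the lemma. $\square$

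## Appendix B. Proof of Lemma 4

Let $\ell=\lceil10\log n\rceil$. In $L^\ell$, taking a maximum over at most $n^{52}$ variables costs only a constant factor. We use two standard inequalities, valid for $t\ge2$:

- The Gaussian moment inequality: $\|f-\mathsf Ef\|_{L^t}\le C\sqrt t\,\big\|\|\nabla f\|\big\|_{L^t}$ for a smooth function of a standard Gaussian vector.
- The Marcinkiewicz–Zygmund inequality: $\|\sum_{i\le N}X_i\|_{L^t}\le C\sqrt{tN}\|X_1\|_{L^t}$ for centered i.i.d. variables.

### B.1 A gradient criterion

Let $G$ be a standard Gaussian array, independent of an auxiliary variable $\omega$. Let $f(\omega,G)$ be a symmetric zero-diagonal matrix with $\mathsf E[f\mid\omega]=0$. Assume $f$ is smooth in $G$, with derivative $\nabla f$ of polynomial growth. Define
$$\Theta_1=\frac{\sqrt n}{\Lambda_k}\|\nabla(\mathcal Rf)\|,\qquad\Theta_2=\frac1{\sigma_k}\max_{x\in\mathcal X}\|\nabla\langle f,T_x\rangle\|.$$
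We claim that
$$\|\Theta_1\|_{L^\ell},\ \|\Theta_2\|_{L^\ell}\le\tfrac14\quad\Longrightarrow\quad\mathsf ED_k(f)\le C10^{-k}\lambda/\sqrt m. \tag{12}$$

Realize $G$ as $B_1$, and include $\omega$ in the initial $\sigma$-field. The Clark–Ocone formula gives $\mathcal Rf=\int_0^1H_s\,dB_s$ with $H_s=\mathsf E[\nabla(\mathcal Rf)\mid\mathcal F_s]$. Stop this integral when $\mathsf E[\Theta_1+\Theta_2\mid\mathcal F_s]$ is first at least $1$. By Jensen's inequality, the stopped process has level $k$.

By Doob's inequality, stopping occurs with probability at most $2^{-\ell}\le n^{-6}$. Also $\mathsf E\|H_s^*T_x\|^2\le\sigma_k^2$. As in (7), the discarded part has expected seminorm at most $\sigma_k$. Since $D_k(f)=D_k(\mathcal Rf)$, Lemma 3 proves (12).

To estimate $\Theta_1$, put $N(X)=\|X\Pi\|+\max_j\|Xe_j\|$. By Lemma 2,
$$\|\mathcal R\operatorname{off}(X^\top\dot X+\dot X^\top X)\|_F\le4N(X)\|\dot X\|_F. \tag{13}$$
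Suppose $X$ has at most $n$ independent centered rows, each subgaussian with constant $\beta$. The standard net argument then gives
$$\|N(X)\|_{L^\ell}\le C\beta\sqrt n. \tag{14}$$

To estimate $\Theta_2$, we will show for each $x$ that
$$\|\nabla\langle f,T_x\rangle\|^2=\frac1{m^2}\sum_{i\le m_k}U_i,\qquad\mathsf EU_i\le C,\qquad\|U_i\|_{L^\ell}\le\frac{C\ell^5}{p^2}, \tag{15}$$
with i.i.d. $U_i$. Since $m_k\ge\sqrt n$ and $p\ge n^{-0.003}$, the Marcinkiewicz–Zygmund inequality gives $\|\sum_iU_i\|_{L^\ell}\le Cm_k\le C100^{-2k}m$. Thus (15) implies $\|\Theta_2\|_{L^\ell}\le C/C_1$. We fix $C_1$ to make this at most $1/4$.

### B.2 The conditional means

Write $\Xi=\Xi_k$. Its conditional mean given the $g_i$ is the matrix $Y$ with entries $Y_{ij}=\alpha\sin g_{ij}$, where $\alpha=\sqrt{p/(1-p)}\le1$. Split $Z^{(k)}=f_1+f_2$, where
$$f_1=\tfrac1m\operatorname{off}(Y^\top Y-\mathsf EY^\top Y),\qquad f_2=\tfrac1m\operatorname{off}(\Xi^\top\Xi-Y^\top Y).$$

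Write $g_i=Q^{1/2}G_i$. The map $G\mapsto Y$ is $\|Q\|^{1/2}$-Lipschitz. Its rows are centered, and hence subgaussian with constant $C\|Q\|^{1/2}$. For $f_1$, (13) and (14) give
$$\|\Theta_1\|_{L^\ell}\le C(n/m)\Lambda_k^{-2/3}\le C/C_0\le1/4.$$

Let $\circ$ denote the entrywise product, and let $v\in\mathcal V$. Since $|1-\cos z|\le z^2$,
$$\|\nabla\langle Y_i,v\rangle\|=\alpha\|Q^{1/2}(v\circ\cos g_i)\|\le1+\|Q\|^{1/2}\Big(\sum_jv_j^2g_{ij}^4\Big)^{1/2}.$$
For $t\ge2$, the right side has $L^t$ norm at most $1+Cts\|Q\|^{1/2}\le Ct$. Therefore
$$\|\langle Y_i,v\rangle\|_{L^t}\le Ct^{3/2}. \tag{16}$$

Row $i$ contributes $\langle Y_i,x\rangle^2-\sum_jx_j^2Y_{ij}^2$ to $m\langle f_1,T_x\rangle$, up to an additive constant. The gradient of the second term has norm at most $2\sum_jx_j^2\|Q^{1/2}e_j\|\le2$. So the squared gradient norm $U_i$ of this contribution satisfies $\|U_i\|_{L^t}\le Ct^5$. This proves (15), and (12) applies to $f_1$.

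### B.3 The rounding error

We use Gaussian symmetrization. Let $\Xi'$ be a conditionally independent copy of $\Xi$ given $Y$, and put
$$S_{ij}=\sqrt{\pi/2}\,|\Xi_{ij}-\Xi'_{ij}|.$$
Then $S_{ij}^2\le\pi/p$ and $\mathsf E[S_{ij}^2\mid Y]\le4\pi$.

Define a new array $G$. The entry $G_{ij}$ has the sign of $\Xi_{ij}-\Xi'_{ij}$, or a fresh uniform sign if this is zero. Its modulus is that of a fresh standard Gaussian. Then $G$ is standard Gaussian and independent of $\omega=(Y,S)$. Put
$$X=Y+S\circ G,\qquad f=\tfrac1m\operatorname{off}(X^\top X-Y^\top Y).$$
Given $(Y,\Xi)$, the entries of $X$ are independent with means $\Xi_{ij}$. Hence $\mathsf E[f\mid Y,\Xi]=f_2$, and convexity gives $\mathsf ED_k(f_2)\le\mathsf ED_k(f)$. Also $\mathsf E[f\mid\omega]=0$.

The rows of $X$ are centered and subgaussian with constant $C(\Lambda_k^{1/6}+p^{-1/2})$. The map $G\mapsto X$ is $\sqrt{\pi/p}$-Lipschitz. So (13) and (14) give
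$$\|\Theta_1\|_{L^\ell}\le C\frac n{mp}\Lambda_k^{-5/6}\le\frac14.$$

The identity in (15) holds with
$$U_i=4\sum_jx_j^2S_{ij}^2\Big(\sum_{l\ne j}x_lX_{il}\Big)^2.$$
Given $Y$, the factor $S_{ij}$ is independent of the inner sum. The bound on $\mathsf E[S_{ij}^2\mid Y]$ and (16) therefore give $\mathsf EU_i\le C$. The bound $S_{ij}^2\le\pi/p$ and (16) give $\|U_i\|_{L^\ell}\le C\ell^3/p^2$. Thus (12) applies to $f$.

### B.4 Completion of the proof

By convexity,
$$\mathsf ED_k(Z^{(k)}/2)\le\tfrac12\mathsf ED_k(f_1)+\tfrac12\mathsf ED_k(f_2)\le C10^{-k}\lambda/\sqrt m.$$
By Markov's inequality, the first assertion of the lemma holds with probability at least $1/2$.

Hoeffding's inequality given $Y$, together with (16), yields $\|(\Xi v)_i\|_{L^\ell}\le C\ell^{3/2}/\sqrt p$. Hence $\|\mathbf 1\cdot\Xi v\|_{L^\ell}\le C\ell^2\sqrt{n/p}$. After taking maxima over $i$ and $v$, Markov's inequality gives the other two assertions with probability at least $3/4$. $\square$

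## Appendix C. Proof of Lemma 7

We use the following estimate twice. Let $z\in\mathbb R^m$ with $\|z\|_\infty\le n^{0.02}$. Let $\zeta_1,\dots,\zeta_m$ be independent and centered, with variances at most $n^{-0.4}$ and subgaussian constant $C/\sqrt p$. Then with probability at least $1-n^{-10}$,
$$\|\zeta\|_\infty\le n^{0.01},\qquad|\mathbf 1\cdot\zeta|\le n^{0.4},\qquad\big|\|z+\zeta\|^2-\mathsf E\|z+\zeta\|^2\big|\le n^{0.4}. \tag{17}$$
To see this, truncate each $\zeta_i$ at $n^{0.01}$. This changes probabilities and the first two moments by less than any fixed power of $1/n$. The truncated sums $\sum\zeta_i$ and $\sum(2z_i\zeta_i+\zeta_i^2)$ have terms $O(n^{0.03})$ and variance $O(n^{0.64})$, so Bernstein's inequality applies.

### C.1 Nearly equal row and column sums

We first find a binary $W'$ whose row sums are $pd(1+O(n^{-0.7}))$ and whose standardization satisfies, for all $x\in\mathcal X$,
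$$\big|\|\Xi'x\|^2-m\|x\|^2\big|\le C\lambda\sqrt m,\qquad|\mathbf 1\cdot\Xi'x|\le Cn^{0.4},\qquad\|\Xi'x\|_\infty\le Cn^{0.01}. \tag{18}$$
This step does not need $pd$ to be an integer. Suppose for now that $d\le n^{50}$.

Apply Lemma 6 to $\mathcal X\cup\{u\}$, obtaining $W$ and $\Xi$. The column means $\mu_j$ of $\Xi$ and its row means $\nu=\Xi u/\sqrt d$ are all at most $n^{-0.48}$ in absolute value. Every standardized entry satisfies
$$\xi^2=1+\gamma\xi,\qquad\gamma=\frac{1-2p}{\sqrt{p(1-p)}}\le p^{-1/2}. \tag{19}$$
Hence $\|\Xi e_j\|^2\le2m$. With Lemma 6 this gives $\|\Xi u\|^2\le3m$. Since $d\ge m$, it follows that $\|\nu\|\le2$.

Center the matrix on both sides:
$$\Xi^\circ=(I-\mathbf 1\mathbf 1^\top/m)\,\Xi\,(I-uu^\top).$$
Column $j$ of $\Xi^\circ$ is within distance $2$ of $\Xi e_j-\mu_j\mathbf 1$, whose squared norm is $\|\Xi e_j\|^2-m\mu_j^2$. Thus $\|\Xi^\circ e_j\|^2=\|\Xi e_j\|^2+O(\sqrt m)$. For $x\in\mathcal X$ we have $\|\Xi^\circ x\|^2=\|\Xi x\|^2-(\mathbf 1\cdot\Xi x)^2/m$. These two facts give $|\Xi^{\circ\top}\Xi^\circ|_{\mathcal X}\le C\lambda\sqrt m$.

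Let $\theta=n^{-0.45}$, and draw $W'$ with independent binary entries of means
$$p+\sqrt{p(1-p)}\,(1-\theta)\Xi^\circ_{ij}=(1-\theta)W_{ij}+\theta p+O(n^{-0.48}).$$
Since $\theta p\ge n^{-0.453}$, these numbers lie in $[0,1]$. They are within $2\theta$ of $W_{ij}$, so each entry has variance at most $2\theta$.

We have $\mathsf E\,\Xi'=(1-\theta)\Xi^\circ$, whose row and column sums vanish. By (19), $\mathsf E\|\Xi'e_j\|^2=m$. Therefore
$$\mathsf E\|\Xi'x\|^2=m\|x\|^2+(1-\theta)^2\langle\Xi^{\circ\top}\Xi^\circ,T_x\rangle.$$
Now (17), with $z=(1-\theta)\Xi^\circ x$, gives (18) for all $x$ with high probability. By Bernstein's inequality, with high probability every row sum is within $C\sqrt{\theta d\log n}\le n^{-0.7}pd$ of $pd$.

### C.2 Large ambient dimension

Suppose $d>n^{50}$, and let $d'=n^{10}$. Assign the $d$ coordinates independently and uniformly to $d'$ buckets. Let $\mathcal H\in\{0,1\}^{d'\times d}$ be the incidence matrix.

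For $x\in\mathcal X$ we have $\mathcal Hx\perp\mathbf 1$ and $\mathsf E\|\mathcal Hx\|^2=(1-1/d')\|x\|^2$. The collision indicators are pairwise independent, so the variance of $\|\mathcal Hx\|^2$ is at most $2/d'$. By Chebyshev's inequality and a union bound, we can fix $\mathcal H$ so that $|\|\mathcal Hx\|^2-\|x\|^2|\le2/n$ for all $x\in\mathcal X$, and every bucket has size $(1\pm1/n)d/d'$.

Apply Section C.1 to the vectors $\mathcal Hx/2$ in dimension $d'$, with the same $p$. Multiply the resulting matrix on the right by $\mathcal H$. The product is binary, has row sums $pd(1+O(n^{-0.7}))$, and satisfies (18).

### C.3 Exact row sums

Treat the rows of $W'$ independently. If a row has too many ones, delete a uniform subset of the required size. If it has too few, turn a uniform subset of its zeros into ones. In row $i$, the selected subset is a fraction $\phi_i\le Cn^{-0.7}$ of the available positions. Let $\Xi''$ be the standardization of the result.

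Since $x\perp\mathbf 1$, in both cases the mean of $(\Xi''x)_i$ is $z_i=(1-\phi_i)(\Xi'x)_i$. By (11), the centered part $\zeta_i$ has variance at most $Cn^{-0.7}/p$ and subgaussian constant $C/\sqrt p$. By (18),
$$\mathsf E\|z+\zeta\|^2=\|\Xi'x\|^2+O(n^{0.31}),\qquad|\mathbf 1\cdot z|\le Cn^{0.4}.$$
A second application of (17), with a union bound over $\mathcal X$, proves the lemma. $\square$
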